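# Quantum sample thresholds for finding the center of a Euclidean lattice sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Li showed that a constant number of quantum samples locate a sphere over a fixed finite field, whereas the classical cost is linear in the dimension. This article examines how far that advantage extends to Euclidean geometry. We consider the integer points of a sphere in $\mathbb R^n$ with an unknown integer center and a known squared radius $R\ge n$, as $n\to\infty$. For every fixed $k\ge2$, the optimal success probability with $k$ quantum samples equals, up to $o(1)$, the probability that a random $(k+1)$-dimensional lattice has no nonzero vector below an explicit length. Thus $k$ samples begin to suffice when $R$ reaches the order $n(\log n)^{(k+1)/(k-1)}$. For $n^3\le R\le e^{c_0n}$, with $c_0>0$ a constant, the quantum sample complexity is exactly two and the classical one is $\Omega(n)$. For $n\le R=O(n)$, both are $\Theta(\log n)$, so the advantage disappears.

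## 1. Introduction

Finding the center of a sphere from random points on it is a simple geometric task with a large quantum advantage. Li and Li [1], building on a quantum walk of Childs, Schulman and Vazirani [2], proved that a sphere in $\mathbb F_p^n$ can be located with $O(\log p)$ quantum samples, while $\Omega(n)$ classical samples are necessary. Their motivating example is a sphere in $\mathbb R^n$, and they pass to a finite field to make the problem discrete. This removes the metric: over $\mathbb F_p$, all spheres have nearly the same size.

In this article we keep the Euclidean metric and discretize by taking integer points. For an integer $R\ge n\ge4$, let
$$S_R:=\{x\in\mathbb Z^n : x_1^2+\cdots+x_n^2=R\}.$$

**Problem 1.** Given $R$ and samples from $S_R+t$, where $t\in\mathbb Z^n$ is unknown, output $t$.

The set $S_R$ is nonempty by the four-square theorem, and $t$ is the centroid of $S_R+t$, so the problem is well defined. A classical sample is a uniformly random point of $S_R+t$. A quantum sample [3] is a copy of the uniform superposition $|S_R+t\rangle$. Let $P_k$ be the supremum, over all measurements on $k$ quantum samples, of the success probability for the worst center. Sample complexity refers to success probability $2/3$.

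The answer involves random lattices. Let $F_d(r)$ be the probability that every nonzero vector of a Haar-random lattice of covolume one in $\mathbb R^d$ is longer than $r$. The function $F_d$ is continuous by Siegel's mean value theorem [4]. It satisfies $F_d(0)=1$ and vanishes exactly when $r^2$ is at least the Hermite constant of dimension $d$. Put
$$V_k:=\frac{\sqrt k}{2}(2\pi)^k\Big(\frac Rn\Big)^{(k-1)/2},\qquad r_k:=\frac{\sqrt{\log n}}{V_k^{1/(k+1)}}.$$
Logarithms are natural. All asymptotic statements are for $n\to\infty$, with $R=R(n)\ge n$.

**Theorem 1.**

1. For every fixed $k\ge2$, uniformly in $R\ge n$,
$$P_k=F_{k+1}(r_k)+o(1).$$
2. There is an absolute constant $c_0>0$ such that $P_1\le Re^{-2c_0n}$ for large $n$.
3. If $k\ge2$ is fixed and $r_k\to0$, then for large $n$ a $k$-sample algorithm succeeds with probability at least $0.99$, in time polynomial in $n$, $R$ and the bit length of the coordinates.

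**Theorem 2.** The classical sample complexity of Problem 1 is $\Omega(\min\{R/n,\ n/\log n\})$ and $O((R/n)\log n)$. If $R\ge n^3$, it is $\Omega(n)$.

**Theorem 3.** If $n\le R=O(n)$, the quantum and classical sample complexities are both $\Theta(\log n)$.

For $n^3\le R\le e^{c_0n}$, we therefore obtain a separation of exactly two samples against $\Omega(n)$. At smaller radii the quantum complexity rises in steps. If $R=\Theta(n\log^\gamma n)$, where $\gamma>1$ is fixed and $(\gamma+1)/(\gamma-1)$ is not an integer, then for large $n$ it equals
$$\Big\lceil\frac{\gamma+1}{\gamma-1}\Big\rceil .$$
The onset of each step is set by the densest lattice packing. For example, the Hermite constant in dimension three is $2^{1/3}$. So if $R\sim\theta n\log^3n$, two samples have positive limiting success probability precisely when $\theta>(2\pi)^{-4}$. These are separations in samples, and we claim no advantage in running time.

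To prove Theorem 1, we write $k$ samples as a superposition of product states indexed by $\alpha\in(\mathbb R/\mathbb Z)^k$. One coordinate of such a state barely notices a shift by $h$ when $h$ is not too large and all the numbers $2\alpha_ih$ are close to integers. These shifts correspond to short vectors of a lattice $\Lambda_\alpha$. We show that the part of the superposition with no short vector can be decoded, and that the remaining part contributes nothing in the limit.

The closest work in Euclidean space is by Liu [5]. He proposed curvelet algorithms that approximate the center of a ball from one quantum sample, and the center of a radial function from $O(1)$ queries. He analyzed them in an idealized continuous model and conjectured that their discrete versions work. Montanaro [6] studied shifted Hamming spheres, with the aim of recovering the set rather than the shift. To our knowledge, the quantum sample complexity of Problem 1 has not been studied before.

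Several of our tools are standard. Gaussian weights and the circle method are used for lattice spheres in [7, 8]. Our measurement is a square-root measurement [9], as in work on hidden shifts [10]. Its implementation follows the approach of [11, 12].

## 2. Classical lower bound

We first compare the sphere with a product distribution. The same comparison underlies the quantum bounds.

Write $e(x)=e^{2\pi ix}$ and $\mathbb T=\mathbb R/\mathbb Z$, and let $\|x\|_{\mathbb T}$ be the distance from $x$ to $\mathbb Z$. The letters $c,C$ denote positive constants, which may depend on $k$ when $k$ is fixed.

### 2.1 Comparison with a discrete Gaussian

For $\sigma>0$ and real $x$, put
$$g(x):=\frac{e^{-x^2/2\sigma^2}}{\sigma\sqrt{2\pi}\,\vartheta},\qquad \vartheta:=\sum_{v\in\mathbb Z}e^{-2\pi^2\sigma^2v^2}.$$
By Poisson summation, $g$ is a probability distribution on $\mathbb Z$. Differentiating its normalizing constant shows that $X\sim g$ satisfies
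$$\mathbb EX^2=\sigma^2-4\pi^2\sigma^4\vartheta^{-1}\sum_v v^2e^{-2\pi^2\sigma^2v^2}.$$
Choose $\sigma$ so that $\mathbb EX^2=R/n$. Then $1\le R/n\le\sigma^2\le2R/n$, and $\sigma^2n/R\to1$ if $\sigma\to\infty$.

For independent copies $X_1,X_2,\dots$ of $X$, define
$$p_j(m):=\Pr[X_1^2+\dots+X_j^2=m],\qquad Z:=p_n(R),\qquad \chi(\beta):=\mathbb E\,e(\beta X^2).$$
Conditioning $g^{\otimes n}$ on $S_R$, an event of probability $Z$, gives the uniform distribution on $S_R$.

**Lemma 1.** The following hold uniformly in $R\ge n$.

(a) There are $c,\delta_0>0$ such that $|\chi(\beta)|\le e^{-c\sigma^4\beta^2}$ for $|\beta|\le\delta_0/\sigma^2$.

(b) For every $\delta>0$ there is $c_\delta>0$ such that $|\chi(\beta)|\le1-c_\delta$ whenever $\|\beta\|_{\mathbb T}\ge\delta/\sigma^2$.

(c) We have $Z=\Theta(1/(\sigma^2\sqrt n))$, and $\max_mp_j(m)\le(1+o(1))Z$ for $j\in\{n-1,n\}$. In particular, $Z\ge1/R$ for large $n$.

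The proof is in Appendix A.

### 2.2 Proof of Theorem 2

Suppose that an algorithm uses $k\le R/n$ classical samples. Put $w=\lfloor\sqrt{R/(nk)}\rfloor$, and choose the center uniformly from $\{0,\dots,w-1\}^n$. For $y\in\mathbb Z^k$ and $s\in\mathbb Z$, let $g_s(y)=\prod_ig(y_i-s)$.

The distribution of the samples is pointwise at most $Z^{-k}$ times the corresponding product of Gaussians. The success probability is therefore at most
$$Z^{-k}w^{-n}\Big(\sum_{y\in\mathbb Z^k}\max_{0\le s<w}g_s(y)\Big)^n.$$

As a function of $s$, the value $g_s(y)$ is proportional to $e^{-k(s-\bar y)^2/2\sigma^2}$, where $\bar y$ is the mean of $y$. Start at a maximizer $s^*$ and take $w$ consecutive integers $s$ in the direction of $\bar y$. Each satisfies $(s-\bar y)^2\le(s^*-\bar y)^2+w^2$, so $g_s(y)\ge e^{-1/2}g_{s^*}(y)$. Hence
$$\sum_y\max_{0\le s<w}g_s(y)\le\frac{e^{1/2}}w\sum_{-w<s<2w}\ \sum_yg_s(y)<5 .$$
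For large $n$, the success probability is thus at most $R^k(5/w)^n$.

If $R\ge n^3$ and $k\le n/7$, then $w\ge R^{1/6}$ and this bound tends to zero. If $R\le n^3$ and $k\le\min\{R/(400n),\,n/(3\log n)\}$, then $w\ge20$ and the bound is at most $(e/4)^n$. This proves both lower bounds.

For the upper bound, a coordinate of a uniform point of $S_R$ equals $a$ with probability $g(a)p_{n-1}(R-a^2)/Z\le Cg(a)$. It is therefore symmetric and subgaussian with parameter $O(\sigma)$. Rounding the mean of $k$ samples fails with probability at most $2ne^{-ck/\sigma^2}$, so $O(\sigma^2\log n)$ samples suffice. ∎

## 3. Quantum algorithm

### 3.1 Decomposing the samples

Let $\Psi=|S_R\rangle^{\otimes k}$, and let $T_t$ translate all $k$ registers by $t$. The input is $T_t\Psi$. We use the same notation $T_h$ for translations of a single coordinate. Define the unit vectors
$$u_a:=\sum_{x\in\mathbb Z}\sqrt{g(x)}\,e(ax^2)|x\rangle\quad(a\in\mathbb T),\qquad \phi_\alpha:=u_{\alpha_1}\otimes\dots\otimes u_{\alpha_k}\quad(\alpha\in\mathbb T^k).$$
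We group the samples by coordinate, so that $\phi_\alpha$ occupies one coordinate of all $k$ registers. For a measurable set $G\subseteq\mathbb T^k$ of measure $|G|$, put
$$\Psi_G:=Z^{-k/2}\int_G e\big(-R(\alpha_1+\dots+\alpha_k)\big)\,\phi_\alpha^{\otimes n}\,d\alpha. \tag{1}$$

**Lemma 2.** We have $\Psi_{\mathbb T^k}=\Psi$ and $\langle\Psi|\Psi_G\rangle=|G|$. For fixed $k$, also $\|\Psi_G\|^2\le(1+o(1))|G|$.

*Proof.* Consider $k$ points with squared lengths $m_1,\dots,m_k$. Their amplitude in $\Psi_G$ is the square root of their Gaussian probability, multiplied by $Z^{-k/2}f(m)$, where
$$f(m)=\int_Ge\Big(\sum_i\alpha_i(m_i-R)\Big)d\alpha .$$
We have $f(R,\dots,R)=|G|$, and all other values of $f$ vanish if $G=\mathbb T^k$. This gives the two identities. By Lemma 1(c) and Parseval's identity,
$$\|\Psi_G\|^2=Z^{-k}\sum_m|f(m)|^2\prod_ip_n(m_i)\le(1+o(1))|G|.\qquad ∎$$

We next estimate the overlaps $\kappa(a,a',h):=|\langle u_a|T_hu_{a'}\rangle|$. By Dirichlet's theorem, every $\beta\in\mathbb T$ has a representation
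$$\beta=\ell/q+\eta,\qquad \gcd(\ell,q)=1,\quad 1\le q\le\sigma,\quad|\eta|\le1/(q\sigma). \tag{2}$$
For such a representation, put $D=(1+16\pi^2\sigma^4\eta^2)^{1/2}$. Fix one representation for each $\beta$, measurably, and call $H(\beta):=qD$ the height of $\beta$.

**Lemma 3.**

(a) For any representation (2) of $a'-a$,
$$\kappa(a,a',h)^2\le\frac C{qD}\exp\Big(-\frac{h^2}{4\sigma^2}-\frac{4\pi^2\sigma^2\,\|q(2a+\eta)h\|_{\mathbb T}^2}{(qD)^2}\Big).$$

(b) For equal parameters,
$$\kappa(a,a,h)=\vartheta^{-1}e^{-h^2/8\sigma^2}\Big|\sum_{v\in\mathbb Z}(-1)^{hv}e^{-2\pi^2\sigma^2(2ah-v)^2}\Big|.$$

(c) We have $\int_{\mathbb T}H(\beta)^{-3}d\beta=O(\sigma^{-2})$.

The proof is in Appendix A. The exponents in Lemma 3 lead to the lattice
$$\Lambda_\alpha:=\Big\{\Big(\frac{\sqrt k\,h}{2\sigma},\ 2\pi\sigma(2h\alpha-v)\Big):h\in\mathbb Z,\ v\in\mathbb Z^k\Big\}\subset\mathbb R^{k+1}.$$
Its covolume is $\frac{\sqrt k}2(2\pi)^k\sigma^{k-1}$. Let $\lambda(\alpha)$ be the length of its shortest nonzero vector. The least squared length of a lattice vector with a given $h$ is
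$$E_\alpha(h):=\frac{kh^2}{4\sigma^2}+4\pi^2\sigma^2\sum_i\|2\alpha_ih\|_{\mathbb T}^2 .$$
By comparing volumes, at most $(2j+1)^{k+1}$ lattice vectors have length at most $j\lambda(\alpha)$. Summing over shells gives, for fixed $s>0$ and $\lambda(\alpha)\ge1$,
$$\sum_{h\ne0}e^{-sE_\alpha(h)}\le C_se^{-s\lambda(\alpha)^2}. \tag{3}$$

Finally, put $b(a):=\sum_h\kappa(a,a,h)$. The Gram matrix of the translates of $u_a$ has operator norm at most $b(a)$. Therefore
$$\sum_h\kappa(a,a',h)^2\le b(a)\quad\text{for all }a'. \tag{4}$$
Lemma 3(b) also gives
$$\int_{\mathbb T}b(a)\,da\le1+\frac1{\sigma\sqrt{2\pi}}\sum_{h\ne0}e^{-h^2/8\sigma^2}\le3. \tag{5}$$

### 3.2 Almost orthogonality

Fix $k\ge2$, $\varepsilon>0$ and $K\ge1$. Call $\alpha$ *good* if $\lambda(\alpha)^2>(1+\varepsilon)\log n$ and $b(\alpha_i)\le K$ for all $i$. The next lemma is the main step. It controls the interference between different good values of $\alpha$.

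**Lemma 4.** If $G$ is a measurable set of good points, then
$$\sum_{t\in\mathbb Z^n\setminus\{0\}}|\langle\Psi_G|T_t\Psi_G\rangle|^2=o(1),$$
uniformly in $G$ and $R$.

*Proof.* For $\alpha,\alpha'\in G$, write $\beta=\alpha'-\alpha$ and $\kappa_i(h)=\kappa(\alpha_i,\alpha_i',h)$. Define
$$A:=\sum_{h\in\mathbb Z}\prod_i\kappa_i(h)^2,\qquad A_0:=\prod_i\kappa_i(0)^2=\prod_i|\chi(\beta_i)|^2 .$$
The sum of $|\langle\phi_\alpha^{\otimes n}|T_t\phi_{\alpha'}^{\otimes n}\rangle|^2$ over $t\ne0$ equals $A^n-A_0^n$. By (1) and the triangle inequality in $\ell^2$, it suffices to prove
$$Z^{-k}\int_G\int_G(A^n-A_0^n)^{1/2}\,d\alpha'\,d\alpha=o(1). \tag{6}$$
Recall that $Z^{-k}=O(\sigma^{2k}n^{k/2})$. We fix $\alpha$ and split the inner integral into three regions. The split uses a small constant $\delta$ and a large constant $L$, both chosen below.

**Case I: $\|\beta_i\|_{\mathbb T}\le\delta/\sigma^2$ for all $i$.** Represent each $\beta_i$ by a real number near zero, and apply Lemma 3(a) with $q=1$ and $\eta=\beta_i$. Replacing each $2\alpha_i$ by $2\alpha_i+\beta_i$ changes $\sqrt{E_\alpha(h)}$ by at most
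$$2\pi\sqrt k\,\delta|h|/\sigma\le4\pi\delta\sqrt{E_\alpha(h)} .$$
For $\delta<1/(4\pi)$, it follows that
$$\prod_i\kappa_i(h)^2\le Ce^{-sE_\alpha(h)},\qquad s=\frac{(1-4\pi\delta)^2}{1+16\pi^2\delta^2}.$$
Choose $\delta\le\delta_0$ so small that $s(1+\varepsilon)\ge1+\varepsilon/2$. Then (3) gives $A-A_0=O(n^{-1-\varepsilon/2})$.

By Lemma 1(a), $A_0\le e^{-2c\sigma^4|\beta|^2}$, and this upper bound is at least a positive constant in the present region. Hence $A\le(1+O(1/n))e^{-2c\sigma^4|\beta|^2}$, and
$$A^n-A_0^n\le n(A-A_0)A^{n-1}\le Cn^{-\varepsilon/2}e^{-cn\sigma^4|\beta|^2}.$$
Its square root has integral $O(n^{-\varepsilon/4}\sigma^{-2k}n^{-k/2})$. The contribution to (6) is $O(n^{-\varepsilon/4})$.

**Case II: $H(\beta_i)>L$ for some $i$.** For any index $i$, bound $\kappa_i(h)^2$ by $C/H(\beta_i)$. Since $k\ge2$, we can apply (4) to a second index and bound the remaining factors by one. This gives
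$$A\le CK/H(\beta_i)\quad\text{for every }i.$$
Take $L=2CK$. Then $A\le1/2$ in this region, and
$$A^{n/2}\le2^{3k-n/2}\prod_i\big(CK/H(\beta_i)\big)^3 .$$
By Lemma 3(c), the contribution to (6) is $O(n^{k/2}2^{-n/2})$.

**Case III: all remaining $\beta$.** The chosen representations (2) now satisfy $q_iD_i\le L$ and $|\eta_i|\le L/\sigma^2$. Put $Q=\prod_iq_i\le L^k$. Then
$$\sigma\|2\alpha_iQh\|_{\mathbb T}\le Q\sigma\|q_i(2\alpha_i+\eta_i)h\|_{\mathbb T}+QL|h|/\sigma .$$
Lemma 3(a) therefore gives $\prod_i\kappa_i(h)^2\le Ce^{-s'E_\alpha(Qh)}$, where $s'>0$ depends only on $k$ and $L$. By (3), $A-A_0=O(n^{-s'})$.

Since we are outside Case I, Lemma 1(b) gives $A_0\le1-c_\delta$. Thus $A\le1-c_\delta/2$ for large $n$. The region has measure $O(\sigma^{-2k})$ by Lemma 3(c) and Markov's inequality. Its contribution is $O(n^{k/2}(1-c_\delta/2)^{n/2})$.

All three contributions tend to zero. ∎

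### 3.3 The measurement

Subtract the first register from each of the others, and then Fourier transform the first register. A vector $\Phi$ becomes a function $w\mapsto\Phi(w)$ on $\mathbb T^n$, with values in the state space of the other registers. In this picture, $T_t$ is multiplication by $e(t\cdot w)$.

For a set $G$ of good points, the algorithm is as follows.

1. Apply the above transformation to the $k$ samples.
2. Controlled on $w$, rotate $\Psi_G(w)/\|\Psi_G(w)\|$ to a fixed unit vector. Do nothing where $\Psi_G(w)=0$.
3. Invert the Fourier transform, measure the first register, and output the result.

**Lemma 5.** For every center, the algorithm succeeds with probability at least $|G|-o(1)$.

*Proof.* We may assume that $|G|$ is bounded away from zero. By Lemma 2, so is $N:=\|\Psi_G\|\ge|G|$.

Let $\xi(w)=\Psi_G(w)/\|\Psi_G(w)\|$, using the fixed unit vector where $\Psi_G(w)=0$. The algorithm sends $T_t\xi$ to $|t\rangle$ together with that fixed vector. Its success probability is therefore at least $|\langle\xi|\Psi\rangle|^2$.

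The Fourier coefficients of $\|\Psi_G(w)\|^2$ are the overlaps $\langle\Psi_G|T_t\Psi_G\rangle$. Parseval's identity and Lemma 4 give
$$\|N\xi-\Psi_G\|^2=\int\big(\|\Psi_G(w)\|-N\big)^2dw\le N^{-2}\int\big(\|\Psi_G(w)\|^2-N^2\big)^2dw=o(1). \tag{7}$$
By Lemma 2, $|\langle\xi|\Psi\rangle|\ge|G|/N-o(1)\ge\sqrt{|G|}-o(1)$. ∎

Appendix B turns this measurement into a finite circuit and proves Theorem 1(3).

## 4. Quantum lower bound

### 4.1 Product states with confusable shifts

The following lemma holds for every $k\ge1$, fixed or not.

**Lemma 6.** Let $G\subseteq\mathbb T^k$ be measurable, let $\omega>0$, and let $h_0$ be a positive integer. Suppose that for every $\alpha\notin G$ there is an integer $1\le h\le h_0$ with $|\langle\phi_\alpha|T_h\phi_\alpha\rangle|^2\ge\omega$. Then
$$\sqrt{P_k}\le\|\Psi_G\|+Z^{-k/2}e^{-n\omega/12}.$$

*Proof.* Let $I=\{1,\dots,2h_0\}$, and choose $t$ uniformly from $I^n$. Fix $\alpha\notin G$ and its shift $h$.

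Every residue class modulo $h$ meets $I$ in at least two points. So at least two thirds of $I$ can be covered by disjoint pairs $\{s,s+h\}$. Two equally likely pure states with squared overlap at least $\omega$ cannot be distinguished with error below $(1-\sqrt{1-\omega})/2\ge\omega/4$. Hence a uniform $s\in I$ can be guessed from $T_s\phi_\alpha$ with probability at most $1-\omega/6$, even if its pair is revealed.

The optimal guessing probability of an ensemble $(\pi_s,\rho_s)$ is $\min\{\operatorname{tr}Y:Y\succeq\pi_s\rho_s\text{ for all }s\}$ [13]. Taking the $n$th tensor power of an optimal $Y$ shows that $t$ can be guessed from $T_t\phi_\alpha^{\otimes n}$ with probability at most $e^{-n\omega/6}$.

For a measurement $\{M_t\}$, consider the seminorm
$$\|\Phi\|_M:=\big(\mathbb E_t\|M_t^{1/2}T_t\Phi\|^2\big)^{1/2}\le\|\Phi\| .$$
The average success probability on the samples is $\|\Psi\|_M^2$. By (1) and Lemma 2,
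$$\|\Psi\|_M\le\|\Psi_G\|+Z^{-k/2}\int_{\mathbb T^k\setminus G}\|\phi_\alpha^{\otimes n}\|_M\,d\alpha .$$
The integrand is at most $e^{-n\omega/12}$. ∎

We use two choices of $h$. For $h=2$, all terms in Lemma 3(b) are positive. Keeping the largest gives $\kappa(a,a,2)\ge e^{-7\sigma^2}$, so
$$|\langle\phi_\alpha|T_2\phi_\alpha\rangle|^2\ge e^{-14k\sigma^2}\quad\text{for all }\alpha. \tag{8}$$

For the second choice, fix $k$. Minkowski's theorem gives $\lambda(\alpha)\le C\sigma^{(k-1)/(k+1)}$, which is below $\pi\sigma/2$ once $\sigma$ exceeds a constant $\sigma_k$. A shortest vector of $\Lambda_\alpha$ then has $h\neq0$ and $\|2\alpha_ih\|_{\mathbb T}\le1/4$ for all $i$. We may take $h>0$, and $h$ is bounded independently of $\alpha$.

For this $h$, the terms of Lemma 3(b) other than the largest have total modulus at most $2\sum_{v\ge1}e^{-2\pi^2(v^2-v/2)}<0.01$ times the largest. Since $\vartheta<1.01$,
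$$|\langle\phi_\alpha|T_h\phi_\alpha\rangle|^2\ge4^{-k}e^{-\lambda(\alpha)^2}. \tag{9}$$

### 4.2 Finishing the proofs of Theorems 1 and 3

We use the following case of the equidistribution of expanding horospheres; see [14] and [15, Section 5].

**Lemma 7.** Fix $k\ge1$, and let $y$ be uniform in $\mathbb T^k$. As $T\to\infty$, the random lattice
$$\{(T^{-k}h,\ T(hy-v)):h\in\mathbb Z,\ v\in\mathbb Z^k\}$$
converges in distribution to a Haar-random lattice of covolume one in $\mathbb R^{k+1}$.

*Proof of Theorem 1(1).* By passing to subsequences, we may assume that $\sigma$ is bounded or tends to infinity.

If $\sigma$ is bounded, then $r_k\to\infty$, so $F_{k+1}(r_k)$ is eventually zero. Lemma 6 with $G=\emptyset$, together with (8), gives $P_k\to0$.

Suppose that $\sigma\to\infty$. Rescaled to covolume one, $\Lambda_\alpha$ is the lattice of Lemma 7 with $y=2\alpha$ and $T^{k+1}=4\pi\sigma^2/\sqrt k$. Its original covolume is $(1+o(1))V_k$. The shortest length is a continuous function of the lattice, and $F_{k+1}$ is continuous, so the distribution functions converge uniformly. Moreover, $F_{k+1}(r)$ is uniformly continuous in $\log r$. For each fixed $\theta>0$, we obtain
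$$\big|\{\alpha:\lambda(\alpha)^2>\theta\log n\}\big|=F_{k+1}(\sqrt\theta\,r_k)+o(1). \tag{10}$$

Apply Lemma 5 to the set of all good points. By (5) and (10),
$$P_k\ge F_{k+1}(\sqrt{1+\varepsilon}\,r_k)-3k/K-o(1).$$

For the reverse inequality, we may assume $R\le n^2$, since otherwise $F_{k+1}(r_k)=1-o(1)$. Fix $0<\varepsilon<1$ and take $G=\{\alpha:\lambda(\alpha)^2>(1-\varepsilon)\log n\}$. By (9), Lemma 6 applies with $\omega=4^{-k}n^{\varepsilon-1}$. Its second term is $o(1)$ because $Z^{-1}\le n^2$. Lemma 2 and (10) now give
$$P_k\le F_{k+1}(\sqrt{1-\varepsilon}\,r_k)+o(1).$$
Letting $\varepsilon\to0$ and $K\to\infty$ completes the proof. ∎

*Proof of Theorem 1(2).* For $k=1$, Minkowski's theorem bounds $\lambda(\alpha)$ by an absolute constant. Use (9) if $\sigma>\sigma_1$, and (8) otherwise. Lemma 6 then applies with $G=\emptyset$ and an absolute constant $\omega>0$. It gives $P_1\le Z^{-1}e^{-n\omega/6}\le Re^{-n\omega/6}$. ∎

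*Proof of Theorem 3.* Here $\sigma=O(1)$. If $k\le(\log n)/(28\sigma^2)$, then (8) and Lemma 6 give $P_k\le R^ke^{-\sqrt n/6}\to0$. Theorem 2 supplies a classical algorithm with $O(\log n)$ samples. Measuring a quantum sample produces a classical one, so both complexities are $\Theta(\log n)$. ∎

## 5. Conclusion

The constant-sample advantage found by Li and Li extends to Euclidean lattice spheres of sufficiently large radius, and it fails when $R=\Theta(n)$. For every fixed number $k\ge2$ of samples, the transition is described by the shortest vector of a random lattice in dimension $k+1$. We leave open whether one sample can suffice when $R>e^{c_0n}$, and whether the running time can be made polynomial in $n$ and $\log R$.

## Appendix A. Estimates for Gaussian sums

*Proof of Lemma 3.* We have $\sqrt{g(x)g(x+h)}=e^{-h^2/8\sigma^2}g(x+h/2)$. Completing the square and discarding a constant phase gives
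$$\kappa(a,a',h)=e^{-h^2/8\sigma^2}\Big|\sum_x e(\ell x^2/q)\,g(x+h/2)\,e\big(\eta(x+h/2)^2-\theta x\big)\Big|,$$
where $\theta=(2a+\eta)h$. For $a=a'$, take $\ell=\eta=0$. Poisson summation then gives (b).

In general, expand $e(\ell x^2/q)=\sum_{m\bmod q}c_me(mx/q)$. The standard bound for quadratic Gauss sums gives $|c_m|\le\sqrt{2/q}$. The Fourier transform of $g(y)e(\eta y^2)$ on $\mathbb R$ has modulus $\vartheta^{-1}D^{-1/2}e^{-2\pi^2\sigma^2z^2/D^2}$ at frequency $z$. Applying Poisson summation for each residue $m$, we get
$$\kappa(a,a',h)\le e^{-h^2/8\sigma^2}D^{-1/2}\sum_{m\in\mathbb Z}|c_m|\exp\Big(-\frac{2\pi^2\sigma^2(q\theta-m)^2}{(qD)^2}\Big). \tag{11}$$
By (2), $qD\le q+4\pi\sigma\le14\sigma$. The sum of the exponentials is therefore at most an absolute constant times the largest one. This proves (a).

For (c), sum over all possible representations:
$$\int_{\mathbb T}H^{-3}\le\sum_{q\ge1}q\cdot q^{-3}\int_{\mathbb R}(1+16\pi^2\sigma^4\eta^2)^{-3/2}d\eta=O(\sigma^{-2}).\qquad ∎$$

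*Proof of Lemma 1.* Let $Y=(X^2-\mathbb EX^2)/\sigma^2$. Its moments are continuous in $\sigma\ge1$. As $\sigma\to\infty$, they converge to those of a centered squared standard normal variable. So the variance of $Y$ lies between two positive constants, and its third absolute moment is bounded. Taylor expansion gives (a).

Suppose that (b) fails along a sequence, so that $|\chi(\beta)|\to1$ while $\|\beta\|_{\mathbb T}\ge\delta/\sigma^2$. If $\sigma$ has a bounded subsequence, compactness gives $|\chi(\beta)|=1$ for some $\sigma$ and some nonzero $\beta\in\mathbb T$. This is impossible, since $X^2$ takes both values $0$ and $1$.

Otherwise $\sigma\to\infty$. Lemma 3(a) with $h=0$ gives $|\chi(\beta)|^2\le C/H(\beta)$, so $qD$ stays bounded. Then (11) yields
$$|\chi(\beta)|\le D^{-1/2}\,\Big|\frac1q\sum_{x\bmod q}e(\ell x^2/q)\Big|+o(1).$$
If $q=1$, then $D^2\ge1+16\pi^2\delta^2$. If $q=2$, the sum vanishes. If $q\ge3$, the normalized sum has modulus at most $\sqrt{2/3}$. Each case is a contradiction, which proves (b).

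For (c), use $p_j(m)=\int_{\mathbb T}\chi(\beta)^je(-m\beta)\,d\beta$. By (b) and Lemma 3, the integral of $|\chi|^j$ over $\|\beta\|_{\mathbb T}>\delta_0/\sigma^2$ is at most
$$(1-c_{\delta_0})^{j-6}\int_{\mathbb T}|\chi|^6=O\big((1-c_{\delta_0})^{j-6}\sigma^{-2}\big).$$
On the remaining interval, substitute $\beta=z/(\sigma^2\sqrt n)$. Apply Taylor expansion and dominated convergence, using (a), along any subsequence on which $\operatorname{Var}Y$ converges. Since $n\,\mathbb EX^2=R$, both $Z$ and $\int_{\mathbb T}|\chi|^j$, for $j\in\{n-1,n\}$, equal
$$\frac{1+o(1)}{\sigma^2\sqrt{2\pi n\operatorname{Var}Y}} .$$
As $p_j(m)\le\int_{\mathbb T}|\chi|^j$, this proves (c). ∎

## Appendix B. Implementing the measurement

We prove Theorem 1(3). Take $\varepsilon=2$ and $K=10^4k$ in the definition of a good point. A finite-precision test running in polynomial time can accept only good points, while accepting every $\alpha$ with $\lambda(\alpha)^2\ge4\log n$ and $\max_ib(\alpha_i)\le K-1$. It enumerates the relevant values of $h$ and evaluates the series in Lemma 3(b). Let $G$ be the accepted set. Since $r_k\to0$, (5) and (10) give $|G|\ge0.999$ for large $n$.

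**Finite registers.** Put $B=nR$, and choose a power of two $M$ with $4B<M\le8B$. Partition $\mathbb Z^n$ into cubes of side $M$, with a uniformly random offset, and measure which cube contains each sample. With probability at least $1-2n\sqrt R/M=1-o(1)$, one cube contains the whole sphere, and hence its center. In that case the measurement does not disturb the samples. It remains to find $t$ modulo $M$.

Truncate every $u_a$ to $[-B,B]$. This changes $\Psi_G$ by $e^{-\Omega(n^3R)}$ in norm. The truncated vector overlaps at most $(4B+1)^n$ of its translates, so the conclusion of Lemma 4 still holds. Since $M>4B$, reduction modulo $M$ preserves these overlaps. Thus (7) holds over $\mathbb Z_M^n$, with the integral replaced by an average. From now on, all vectors are truncated.

**A finite sum.** Draw $J=nR^k$ independent uniform points of $G$ by rejection sampling. Replace the integral (1) by $|G|$ times the empirical mean, and call the resulting vector $\Xi$. Then
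$$\mathbb E\|\Xi-\Psi_G\|^2\le Z^{-k}/J\le1/n .$$
So $\|\Xi-\Psi_G\|=o(1)$ with probability $1-o(1)$.

In this event, (7) shows that $\|\Xi(w)\|$ is within $o(1)$ of $N$ in mean square. In particular, $\|\Xi(w)\|\ge1/2$ for all but an $o(1)$ fraction of $w$. As in Lemma 5, the vector $\xi(w)=\Xi(w)/\|\Xi(w)\|$ satisfies $|\langle\xi|\Psi\rangle|^2\ge|G|-o(1)$.

**The circuit.** Let $W_\alpha$ be the $M^k\times M$ matrix $|s\rangle\mapsto T_s\phi_\alpha$. By Lemma 3(a) and (3), the off-diagonal entries in each row of its Gram matrix have total modulus $O(n^{-3/2})$. Hence $W_\alpha/(1+1/n)$ is a contraction for large $n$. It has polynomial dimensions and efficiently computable entries. General circuit synthesis therefore realizes it as a block of a unitary, to any inverse-polynomial accuracy, in polynomial time.

Take $n$-fold tensor powers of these circuits, and average them with their phases using a uniform control register. This gives a block encoding of $W/\nu$, where $W|t\rangle=T_t\Xi$ and $\nu\le3R^{k/2}$. The right singular vectors of $W$ form the Fourier basis, and its singular values are the numbers $\|\Xi(w)\|$.

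We now use singular vector transformation [11]. Given a block encoding of a contraction $\sum_js_j|l_j\rangle\langle r_j|$, it produces a block encoding of $\sum_jf(s_j)|l_j\rangle\langle r_j|$, where $|f|\le1$ and $|f(s)-1|\le\zeta$ for $s\ge\tau$. It uses the given circuit and its inverse $O(\tau^{-1}\log(1/\zeta))$ times.

Take $\tau=1/(6R^{k/2})$ and $\zeta=1/n$, and call the resulting block $U$. Each $|t\rangle$ has equal weight on all Fourier vectors, so $\|U|t\rangle-T_t\xi\|=o(1)$ for every $t$. Running the inverse circuit on the samples and measuring therefore returns $t$ with probability at least
$$|\langle t|U^\dagger T_t\Psi\rangle|^2\ge|G|-o(1).$$
Including the $o(1)$ failure probabilities above, this exceeds $0.99$ for large $n$. The circuit has polynomial size, so inverse-polynomial precision in each step suffices. ∎
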